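# The Minimax Rate of Change-Region Localization for Spatially Discretized Hawkes Processes with a Known Exponential Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a change region can be recovered when event locations are recorded only as cells of a fixed partition. Events follow a subcritical planar Hawkes process whose known kernel decays exponentially in Euclidean space-time distance. The base rate switches between two known values inside an unknown region. Without self-excitation, the data reveal only the area of the region in each cell. We show that any positive amount of self-excitation removes this barrier, and we determine the resulting rate. On a polygonal domain whose partition has no rigid symmetry, the minimax Jaccard error after post-change time $t$ has exact order $1/\log t$, over nondegenerate classes of regions with bounded perimeter and area bounded below. The order is the same for a fine grid and for a single cell. If time is also binned, the bounds match up to a factor $\log\log t$. We also give a sequential procedure with average run length at least $e^\gamma$ and first-order optimal delay at every fixed change time, under a false-alarm probability constraint. With exact event times, its error at the alarm over the same classes has the optimal order $1/\log\gamma$.

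## I. Introduction

Sequential change-point detection aims to react quickly to a shift in a data stream while keeping false alarms rare. For events distributed in space, such as earthquakes or infections, one also wants to know where the shift took place.

Zhou, Xie and Zhu [1] formulate this joint problem for spatio-temporal point processes and measure localization by the Jaccard index. They point to two obstacles. One is *discretization*: multi-stream detectors divide the domain into cells and return a union of cells. The other is *spillover*: self-excitation carries the effect of a change beyond its region. Their method avoids the first obstacle by using exact coordinates.

Often, however, only a district or grid cell is recorded. The question is then whether localization below the cell scale is possible at all, and at what cost. For Poisson data it is impossible. For self-exciting data, spillover makes it possible, because the lags and cells of an event's descendants depend on where that event occurred.

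Turning this observation into a sharp rate raises two difficulties. (*i*) Neither the locations nor the parent of any event are observed. (*ii*) The natural way to resolve finer detail is to use larger families of events, but the error bounds deteriorate rapidly with family size.

We resolve both with families of *bounded* size. Analytic continuation in the event times isolates a prescribed genealogy and places arbitrary polynomial weights on its edges. Suitable weights pin three hidden events near known points, from which the location of their parent is trilaterated.

We obtain three results, all for the known kernel (1) and known base rates.

(*i*) For a polygonal domain and a partition without symmetry, the minimax Jaccard error over nondegenerate bounded-perimeter classes has order $1/\log t$. For counts in fixed space-time bins, our bounds differ by a factor $\log\log t$ (Theorem 1).

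(*ii*) For a partition without symmetry of any bounded domain, the same estimator recovers every measurable region of positive area. It recovers regions defined by one polynomial inequality at a polynomial rate (Theorem 2).

(*iii*) These guarantees are compatible with first-order optimal detection delay at each fixed change time. With exact event times and the assumptions of (*i*), the error at the alarm has optimal order (Theorem 3).

Section II discusses earlier work, Section III gives the model, Section IV defines the procedure, and Section V states the results.

## II. Related Works

*Change detection and localization.* Classical detection-isolation and multi-stream methods choose among finitely many alternatives [2], [3]. Point-process detectors have been developed for Hawkes networks [4] and for Poisson time series [5]. The closest work is [1]. Its Jaccard bound requires exact coordinates and, for a fixed neighborhood radius, need not tend to one. Boundary estimation from located observations has polynomial rates [6]. Our stopping rule is a mixture Shiryaev–Roberts rule [7]. Its analysis uses Lai's change of measure [8] and a subadditivity argument like Leroux's for hidden Markov models [9].

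*Aggregated Hawkes data.* Cheysson and Lang [10] and Zhou and Papadogeorgou [11] infer finite-dimensional parameters from counts. Uda and Koyama [12] approximate space-time counts with errors that vanish as the bins shrink. We keep the bins fixed and recover an infinite-dimensional object inside them. We know of no earlier rate for this problem. Tree expansions for Hawkes processes appear in [13], and higher-order fluctuations are used to improve optical resolution in [14].

*Distance invariants and inverse problems.* Delle Rose et al. [15] show that iterated distance statistics determine finite planar point clouds. Lemma 1 is a relative of their result and borrows their use of the barycenter. Its proof also draws on invariant σ-algebras [16] and on the link between function algebras and orbits [17]. Logarithmic stability is familiar from the Calderón problem [18], [19]. Our lower bound combines moment matching with the complex distortion method of spectral theory [20]. That finitely many moments determine an algebraic region is known [21].

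## III. Problem Setup and Preliminaries

### A. Spatio-Temporal Hawkes Processes

Let $\mathcal S\subset\mathbb R^2$ be a bounded Borel set of positive area and diameter $D$. Events $(t_j,s_j)$ occur in $\mathcal S$ with conditional intensity

$$\lambda(t,s)=\mu(t,s)+\sum_{t_j<t}\kappa(t-t_j,|s-s_j|),\qquad \kappa(u,r)=a\,e^{-\beta\sqrt{u^2+r^2}},\tag{1}$$

where $a,\beta>0$. This is Example 2 of [1], with its space-time norm taken to be Euclidean. We assume subcriticality:

$$\bar b:=\sup_{s\in\mathcal S}b(s)<1,\qquad b(s)=\int_0^\infty\!\!\int_{\mathcal S}\kappa(u,|s-y|)\,dy\,du .$$

A *profile* is a measurable function $g:\mathcal S\to[0,1]$. Put $\mu_g=\mu_0+(\mu_1-\mu_0)g$, where $\mu_0\ne\mu_1$ are positive constants. The process starts empty at time $0$. Its base rate is $\mu_0$ before time $\tau$, and $\mu_g$ with $g=1_\Omega$ afterwards. Only $\tau$ and $\Omega$ are unknown. We write $\mathbb P_{\tau,\Omega}$ for this law and $\mathbb P_\infty$ for the law without a change.

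We use the cluster representation [22]. Immigrants form a Poisson process of intensity $\mu$, and each event independently produces children as a Poisson process of intensity $\kappa$. An immigrant and its descendants form a *cluster* $\mathcal C$.

### B. Problem Setup for Discretized Observations

Fix a Borel partition $A_1,\dots,A_m$ of $\mathcal S$ into cells of positive area, with $m\geq1$. The *label* of an event is the index of its cell. We consider two kinds of data:

- **Timed labels:** the time and label of every event.
- **Counts:** the number of events in each $[i,i+1)\times A_l$, for integers $i\geq0$.

Unit bin width is no restriction, since rescaling time and space together preserves the form of (1).

Let $\Gamma$ be the group of isometries that map each cell to itself up to a null set. It is closed and fixes the centroid of $\mathcal S$, so it is compact. Let $\Pi g$ be the Haar average of $g$ over $\Gamma$. Throughout, functions on $\mathcal S$ are extended by zero. The partition is *asymmetric* if $\Gamma$ is trivial.

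**Example 1 (Grid).** The $n\times n$ grid on a square, used by the multi-stream baselines in [1], is asymmetric for every $n\geq2$.

**Example 2 (Single channel).** The one-cell partition of a scalene triangle is asymmetric. Here no spatial information is recorded.

### C. Performance Metrics

We use the average run length $\mathbb E_\infty\nu$, the expected detection delay $\mathrm{EDD}=\mathbb E_{\tau,\Omega}[\nu-\tau\mid\nu>\tau]$, and the Jaccard index $J(\hat\Omega,\Omega)=|\hat\Omega\cap\Omega|/|\hat\Omega\cup\Omega|$.

Let $\mathrm{TV}$ denote total variation of functions on $\mathbb R^2$, and let $\mathrm{Per}(\Omega)=\mathrm{TV}(1_\Omega)$. For $v,P>0$, define

$$\mathcal R=\{\Omega\subseteq\mathcal S:\ |\Omega|\geq v,\ \mathrm{Per}(\Omega)\le P\}.$$

We call $\mathcal R$ *nondegenerate* if it contains a region of perimeter less than $P$ that is disjoint from some open disc lying in one cell. We call $\mathcal S$ *polygonal* if it is a finite union of closed triangles of positive area.

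The constants $c,C>0$ may change from line to line. They depend on the model, the partition, and any quantity held fixed in the statement at hand.

## IV. Methodology

### A. Window Features

Let $Y$ be the counting measure of the (time, label) pairs, and fix an integer $T\geq1$. For timed labels, an *admissible interval* is a dyadic interval of length between $2^{-T}$ and $1$. For counts, it is an interval $[i,i+1)$.

Choose an integer $1\le H\le T$ and a number $\eta\in\{2^{-1},\dots,2^{-T}\}$. Choose also a possibly empty union $E$ of at most $T$ sets $I\times\{l\}$, with $I\subseteq[0,H)$ admissible. With $W=[0,H)\times\{1,\dots,m\}$, define the feature

$$V(Y)=\eta^{Y(W)}\,1\{Y(W\setminus E)=0\}.$$

These features form a family $\mathcal F_T$ that increases with $T$ and has at most $e^{CT^2}$ members.

Let $q_g(V)$ be the mean of $V$ for the stationary process with base rate $\mu_g$. Let $\mathbb M_g$ be the intensity measure of its labelled clusters. Since $V$ is multiplicative over clusters,

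$$-\log q_g(V)=\int(1-V(\mathcal C))\,\mathbb M_g(d\mathcal C)=\int_{\mathcal S}\mu_g(s)U_V(s)\,ds,\qquad 0\le U_V\le CH,\tag{2}$$

where $U_V$ does not depend on $g$. The bound holds because the time shifts that make a given cluster meet $W$ have measure at most $H|\mathcal C|$.

### B. Region Estimator

Take a data window $[\sigma,\sigma+t)$ with integer endpoints, and let $T=\lceil\log t\rceil$. Let $\hat q(V)$ be the average of $V$ over the first $\lfloor t/T\rfloor$ consecutive blocks of length $T$, each shifted to start at $0$. Define

$$\hat g\in\arg\min\Big\{\mathrm{TV}(g):\ \max_{V\in\mathcal F_T}|q_g(V)-\hat q(V)|\le e^{-T/4}\Big\},\qquad \hat\Omega_t=\{\hat g>1/2\},\tag{3}$$

where $g$ ranges over profiles. If no profile is feasible, set $\hat\Omega_t=\mathcal S$.

By (2), the constraints are linear in $g$, so (3) is a convex program. A minimizer exists by weak-* compactness and lower semicontinuity. Any selection is measurable, because $\hat q$ takes countably many values.

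### C. Stopping Rule

Let $L_n^{\tau,\Omega}$ be the likelihood ratio of $\mathbb P_{\tau,\Omega}$ to $\mathbb P_\infty$ for the recorded data on $[0,n)$. Enumerate the finite unions of dyadic squares, intersected with $\mathcal S$, as $\Omega_1,\Omega_2,\dots$. Define

$$R_n=\sum_{k=0}^{n-1}\sum_{i\geq1}2^{-i}L_n^{k,\Omega_i},\qquad \nu=\inf\{n\geq1:R_n\geq e^\gamma\}.$$

At time $\nu$, the procedure returns the region $\hat\Omega$ computed by (3) from the last $\lceil\sqrt\gamma\rceil$ time units. If fewer are available, it returns $\mathcal S$.

## V. Theoretical Results

Statements apply to both kinds of data unless we say otherwise. Proofs are in the appendix. Call two profiles *$T$-close* if $|q_g(V)-q_{g'}(V)|\le2e^{-T/4}$ for all $V\in\mathcal F_T$.

We first describe what discretization loses.

**Lemma 1 (Identifiability).** *The following are equivalent: the stationary data have the same law under $g$ and $g'$; the profiles are $T$-close for every $T$; and $\Pi g=\Pi g'$ almost everywhere.*

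Asymmetry is therefore necessary and sufficient for all regions to be identifiable. The main step is the following quantitative version.

**Lemma 2 (Stability).** *Suppose $\mathcal S$ is polygonal and the partition is asymmetric. If $T\geq2$ and $g,g'$ are $T$-close, then for timed labels*

$$\|g-g'\|_1\le C\,\frac{1+\mathrm{TV}(g-g')}{T}.$$

*For counts, the bound holds with an additional factor $\log T$.*

Put $\rho_t=1/\log t$ for timed labels and $\rho_t=\log\log t/\log t$ for counts. In the next two theorems, the data window starts at or after $\tau$, and $t\geq16$.

**Theorem 1 (Minimax localization rate).**

1. *If $\mathcal S$ is polygonal and the partition is asymmetric, then*
$$\sup_{\Omega\in\mathcal R}\mathbb E_{\tau,\Omega}\big[1-J(\hat\Omega_t,\Omega)\big]\le C\rho_t .$$
2. *If $\mathcal R$ is nondegenerate and $t$ is large, then every estimator $\tilde\Omega$ that uses $\tau$ and the data on $[0,\tau+t)$ satisfies*
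$$\sup_{\Omega\in\mathcal R}\mathbb E_{\tau,\Omega}\big[1-J(\tilde\Omega,\Omega)\big]\geq\frac{c}{\log t}.$$

For timed labels the two bounds match. Refining a fixed asymmetric grid can thus improve only the constant, and Example 2 attains the same order with no labels at all. For counts, we leave a gap of $\log\log t$.

**Theorem 2 (Arbitrary and algebraic regions).** *Suppose the partition is asymmetric, and fix a Borel set $\Omega\subseteq\mathcal S$ of positive area. Then $\mathbb E_{\tau,\Omega}[1-J(\hat\Omega_t,\Omega)]\to0$. If $\Omega=\{s\in\mathcal S:p(s)>0\}$ for a nonconstant polynomial $p$, this error is $O(t^{-c})$ for some $c>0$.*

The logarithmic rate is thus a worst case. Discs and ellipses, for example, are recovered at a polynomial rate, without telling the estimator their shape.

**Theorem 3 (Sequential performance).** *Fix $\tau\geq0$. Asymptotic statements refer to $\gamma\to\infty$.*

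1. *(False alarms.) We have $\mathbb E_\infty\nu\geq e^\gamma$ and*
$$\mathbb P_\infty(\nu\le n)\le ne^{-\gamma}\quad\text{for all integers }n\geq1.\tag{4}$$
2. *(Delay.) If $|\Omega|>0$, then $n^{-1}\log L_n^{\tau,\Omega}$ converges $\mathbb P_{\tau,\Omega}$-almost surely to a constant $I(\Omega)\in(0,\infty)$, and $\mathrm{EDD}=(1+o(1))\gamma/I(\Omega)$. Every rule that uses the same data and satisfies (4) has $\mathrm{EDD}\geq(1-o(1))\gamma/I(\Omega)$.*
3. *(Localization.) If the partition is asymmetric and $|\Omega|>0$, then $J(\hat\Omega,\Omega)\to1$ in probability. If $\mathcal S$ is also polygonal, then*
$$\sup_{\mathcal R}\mathbb E_{\tau,\Omega}\nu=O(\gamma),\qquad\sup_{\mathcal R}\mathbb E_{\tau,\Omega}[1-J(\hat\Omega,\Omega)]=O(\rho_\gamma).$$
*If $\mathcal R$ is nondegenerate, every procedure satisfying the first of these bounds has worst-case expected Jaccard error at least $c/\log\gamma$.*

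## VI. Conclusion

For the known kernel (1), spillover allows continuous localization from any fixed asymmetric partition. With exact event times on a polygonal domain, the minimax error over nondegenerate bounded-perimeter classes has order $1/\log t$.

Several questions remain. (*i*) We do not know whether the factor $\log\log t$ is necessary for counts. (*ii*) The upper bounds use the coupling of lag and distance in (1), and do not cover separable or unknown kernels. (*iii*) The delay results concern fixed change times, not Lorden's worst-case criterion. (*iv*) We make no claim that the procedure is computationally efficient.

## Appendix

### A. Cluster Estimates

Write $\mathbb E_s$ for expectation over a cluster rooted at $(0,s)$, and $\mathrm{dur}(\mathcal C)$ for its duration.

**Lemma 3.** *For some $c>0$, $\sup_s\mathbb E_se^{c(|\mathcal C|+\mathrm{dur}(\mathcal C))}<\infty$. Moreover, for a window $[\sigma,\sigma+t)$ with $\sigma\geq\tau$, any block length $T\le t$, and $V\in\mathcal F_T$,*

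$$\mathbb P_{\tau,\Omega}\big(\lfloor t/T\rfloor\,|\hat q(V)-q_{1_\Omega}(V)|>x+C\big)\le2e^{-cx^2/t},\qquad0\le x\le t.\tag{5}$$

*The constants depend only on the model.*

*Proof.* Let $X$ be the cluster size plus the sum of all parent-child lags, so that $X\geq|\mathcal C|+\mathrm{dur}(\mathcal C)$. Let $M_j$ be $\sup_s\mathbb E_se^{cX}$ for the cluster truncated at generation $j$. Then

$$\log M_{j+1}\le c+\sup_s\iint\kappa(u,|s-y|)(e^{cu}M_j-1)\,dy\,du.$$

Choose $\epsilon>0$ with $\bar b\epsilon<\log(1+\epsilon)$. Since $\kappa\le ae^{-\beta u}$, induction gives $M_j\le1+\epsilon$ for all $j$ when $c$ is small. Monotone convergence proves the first claim.

Group the clusters into $t+1$ independent pieces. Piece $0$ contains those rooted before $\sigma$. Piece $i\geq1$ contains those rooted in $[\sigma+i-1,\sigma+i)$. Let $X_i$ count the events of piece $i$ at or after $\sigma$. The Poisson exponential formula gives, for small $c$,

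$$\log\mathbb Ee^{cX_i}\le C\sup_s\mathbb E_s\big[(1+\mathrm{dur}(\mathcal C))e^{c|\mathcal C|}\big]\le C.$$

Resampling piece $i$ changes $\lfloor t/T\rfloor\hat q(V)$ by at most $X_i+X_i'$. The Doob martingale increments are therefore bounded by $X_i+\mathbb EX_i$. Their conditional moment generating functions are at most $e^{C\theta^2}$ for $|\theta|\le c$. Replacing piece $0$ by its stationary version changes the mean by at most $C$. Chernoff's bound now gives (5). ∎

Call a window *good* if $1_\Omega$ is feasible in (3). By (5) and a union bound, a post-change window fails to be good with probability at most

$$C\exp(CT^2-c\sqrt t/T^2)\le C\exp(-t^{1/3}).\tag{6}$$

On a good window, $\hat g$ is $T$-close to $1_\Omega$, and

$$\mathrm{TV}(\hat g)\le\mathrm{Per}(\Omega),\qquad1-J(\hat\Omega_t,\Omega)\le2\|\hat g-1_\Omega\|_1/|\Omega|.\tag{7}$$

### B. From Features to Tree Moments

Put $w=e^{-b}$ and $\omega(ds)=w(s)\,ds$ on $\mathcal S$. The function $w$ is Lipschitz, is $\Gamma$-invariant, and takes values in $[e^{-1},1]$.

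Consider a tree on $\{0,\dots,n\}$ with parents $\pi(j)<j$, labels $l_j$, and integer edge exponents $e_j\geq1$. Its *tree function* is

$$h(s_0)=1_{A_{l_0}}(s_0)\int\prod_{j=1}^n|s_j-s_{\pi(j)}|^{2e_j}\,1_{A_{l_j}}(s_j)\,\omega(ds_j).$$

**Lemma 4.** *Fix $n\geq0$. Let $g,g'$ be $T$-close and $f=g-g'$. For every $k\geq1$ and every tree function $h$ with $n$ edges and exponents at most $k$,*

$$\Big|\int fh\,d\omega\Big|\le\begin{cases}C^ke^{-cT}&\text{for timed labels},\\ C(Ck)^{2nk}e^{-cT}&\text{for counts}.\end{cases}$$

*The constants do not depend on $k,T,g,g'$.*

*Proof.* The integral is always at most $C^k$, so we may assume that $T$ is large. We use the two-constants theorem [23] in the following form. Let $U\subset\mathbb C$ be bounded, open and connected. Let $I\subset U$ be a nondegenerate closed segment, and let $K\subset U$ be compact. Then there is $\theta\in(0,1)$ such that every bounded holomorphic $F$ on $U$ satisfies

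$$\sup_K|F|\le(\sup_I|F|)^\theta(\sup_U|F|)^{1-\theta}.\tag{8}$$

*Step 1: Cluster densities.* Write $r_{ij}=|s_i-s_j|$. For $t_0<\dots<t_n$, define

$$\xi(d\mathbf s)=f(s_0)\prod_{j=0}^n1_{A_{l_j}}(s_j)\,\omega(ds_j),\qquad\Phi(\mathbf t)=\int\prod_{j=1}^n\sum_{i<j}\kappa(t_j-t_i,r_{ij})\,d\xi.$$

Then $(\mu_1-\mu_0)\Phi$ is the density of $\mathbb M_g-\mathbb M_{g'}$ on clusters having exactly these times and labels. The sums list the possible parents, and the factors $w(s_j)$ exclude further children.

Let $H=3H'$, where $H'=\lfloor c_1T\rfloor$. By (2), if $c_1$ is small, then $|\log q_g(V)-\log q_{g'}(V)|\le2e^{-T/8}$ for all features with this $H$.

Take disjoint admissible intervals $I_0<\dots<I_n$ in $[H',2H')$, and put $E_j=I_j\times\{l_j\}$. For $\mathcal I\subseteq\{0,\dots,n\}$, let $V_{\mathcal I}$ be the feature with $E=\bigcup_{j\in\mathcal I}E_j$. Inclusion-exclusion in (2) gives

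$$\sum_{\mathcal I}(-1)^{n+1-|\mathcal I|}\log q_g(V_{\mathcal I})=\int\eta^{|\mathcal C\cap W|}\,1\Big\{\mathcal C\cap W\subseteq\bigcup_jE_j,\ \mathcal C\text{ meets every }E_j\Big\}\,d\mathbb M_g.$$

Clusters meeting $E_0$ have total mass at most $C$. By Lemma 3, those that also leave $W$ have mass at most $Ce^{-cH'}$. Hence the right side equals $\eta^{n+1}$ times the mass of clusters consisting of one event in each $E_j$, up to an error $C\eta^{n+1}(\eta+e^{-cH'})$.

Subtracting the identity for $g'$ gives

$$\Big|\int_{I_0\times\dots\times I_n}\Phi\Big|\le C\big(\eta+e^{-cH'}+\eta^{-n-1}e^{-T/8}\big)\le e^{-cT},\tag{9}$$

where we take $\eta=2^{-\lfloor c_2T\rfloor}$ with $c_2$ small. By translation invariance, (9) also holds for intervals in $[0,H')$.

*Step 2: Selecting the parents.* For $r\le D$, the kernel extends holomorphically to $|u|>D$ as

$$\kappa(u,r)=a\exp\big(-\beta u\sqrt{1+r^2/u^2}\big).$$

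The function $e^{\beta u}\kappa(u,r)$ is uniformly bounded on $|u|\geq D+1$. We claim that

$$B(p,r):=\frac1{2\pi \mathrm i}\oint_{|u|=D+1}e^{pu}\kappa(u,r)\,du=-2a\beta\sum_{e\geq1}\frac{(r/2)^{2e}(\beta^2-p^2)^{e-1}}{(e-1)!\,e!}.\tag{10}$$

For $r=0$, both sides vanish. For $r>0$, substitute $u=\frac r2(z-z^{-1})$ on a large contour. The exponent becomes $\frac r2[(p-\beta)z-(p+\beta)z^{-1}]$, and $du=\frac r2(1+z^{-2})\,dz$. Adding the coefficients of $z^{-1}$ and $z$ in the exponential gives (10). The integral formula also shows that $|B(p,r)|\le Ce^{C|p|}$.

For counts, let $v_0,\dots,v_n$ be independent and uniform on $[0,1]$. For timed labels, let them be zero. Given $\mathbf p\in\mathbb C^n$, define for $0\le d\le n$

$$\Phi_d(t_0,\dots,t_d)=\mathbb E_{\mathbf v}\int\prod_{1\le j\le d}\sum_{i<j}\kappa(t_j+v_j-t_i-v_i,r_{ij})\prod_{j>d}e^{-p_j(v_j-v_{\pi(j)})}B(p_j,r_{\pi(j)j})\,d\xi.$$

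As a function of $t_d=z$, this is a sum of $d$ terms. The term indexed by $i<d$ is holomorphic outside the disc $|z-t_i|\le D+1$. Take a circle that encloses the disc of $\pi(d)$ and has the other discs in its exterior. Cauchy's theorem and (10) give

$$\Phi_{d-1}(t_0,\dots,t_{d-1})=\frac1{2\pi \mathrm i}\oint e^{p_d(z-t_{\pi(d)})}\,\Phi_d(t_0,\dots,t_{d-1},z)\,dz.\tag{11}$$

The recursion ends at

$$\Phi_0=\mathcal M(\mathbf p)\;\mathbb E_{\mathbf v}e^{-\sum_jp_j(v_j-v_{\pi(j)})},\qquad\mathcal M(\mathbf p)=\int\prod_{j=1}^nB(p_j,r_{\pi(j)j})\,d\xi.$$

By (10), $\mathcal M$ is entire in the variables $\zeta_j=\beta^2-p_j^2$. Its coefficient of $\prod_j\zeta_j^{e_j-1}$ is

$$\prod_{j=1}^n\frac{-2a\beta}{4^{e_j}(e_j-1)!\,e_j!}\;\int fh\,d\omega.\tag{12}$$

*Step 3: Timed labels.* Let $G=2D+6$ and restrict to $t_j\in[jG,jG+1]$. There $\Phi$ is uniformly Lipschitz. Applying (9) to dyadic intervals of length about $e^{-c'T}$, with $c'$ small, gives $\sup|\Phi_n|\le e^{-cT}$.

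Suppose $|p_j|\le k+\beta$ for all $j$. Apply (8) in the last variable of $\Phi_d$. Take $U$ to be a fixed large disc with the closed discs $|z-iG|\le D+2$, $i<d$, removed. Take $I=[dG,dG+1]$, and let $K$ be the circle $|z-\pi(d)G|=D+3$.

Since $|\Phi_d|\le C^k$ on $U$, equation (11) yields $\sup|\Phi_{d-1}|\le C^k(\sup|\Phi_d|)^\theta$. After $n$ steps, $|\mathcal M(\mathbf p)|\le C^ke^{-cT}$.

Now apply Cauchy's estimate on $|\zeta_j|=k^2$. Since $(e-1)!\,e!\le k^{2(e-1)}$ for $e\le k$, formula (12) gives the first bound.

*Step 4: Counts.* Let $N=\lceil T/\log T\rceil$, so that $C^N=e^{o(T)}$ and $N\log N\sim T$. Take $\mathbf p\in[-1,1]^n$ and restrict to integers $t_j\in[3jN,(3j+1)N]$. By (9), $|\Phi_n|\le e^{-cT}$ at these points. We show that a bound $|\Phi_d|\le e^{-cT}$ implies $|\Phi_{d-1}|\le e^{-c'T}$ for some $c'>0$.

Fix $t_0,\dots,t_{d-1}$. Because $e^{\beta u}\kappa(u,r)$ is bounded on $|u|\geq D+1$,

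$$e^{\beta z}\Phi_d(t_0,\dots,t_{d-1},z)=\sum_{i<d}\sum_{j\geq0}a_{ij}(z-t_i)^{-j},\qquad|a_{ij}|\le C^N(D+2)^j.\tag{13}$$

Let $F$ be the truncation of (13) to $j\le M:=\lfloor\min(c,1/n)N/2\rfloor$. At the integers in $[3dN,(3d+1)N]$,

$$|F|\le C^N(e^{-cT}+N^{-M})\le C^NN^{-M}.$$

The function $F(z)\prod_{i<d}(z-t_i)^M$ is a polynomial of degree at most $dM\le N$. It is bounded by $C^NN^{(d-1)M}$ at these $N+1$ consecutive integers.

On $|z|\le(3n+2)N$, the absolute values of the corresponding Lagrange basis polynomials sum to at most $(CN)^N/N!\le C^N$. The polynomial therefore obeys the same bound there, with a larger $C$.

The points $t_i$ are at least $2N$ apart. It follows that $|F|\le C^NN^{-M}$ on each circle $|z-t_i|=N$. Cauchy's formula then gives $|a_{ij}|\le C^NN^{j-M}$ for $1\le j\le M$.

With $i=\pi(d)$, equation (11) reads

$$\Phi_{d-1}=e^{-\beta t_i}\sum_{j\geq1}a_{ij}\frac{(p_d-\beta)^{j-1}}{(j-1)!}.$$

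Use the new coefficient bound for $j\le M/2$ and the bound in (13) otherwise. This gives

$$|\Phi_{d-1}|\le C^N\big(N^{-M/2}+1/\lfloor M/2\rfloor!\big)\le e^{-c'T}.$$

For real $\mathbf p\in[-1,1]^n$, the expectation in $\Phi_0$ is bounded below. After $n$ steps we obtain $|\mathcal M|\le Ce^{-cT}$ on $[-1,1]^n$. Applying (8) in each variable extends this, with a smaller $c$, to $|p_j|\le\beta+1$. Cauchy's estimate on $|\zeta_j|=1$ and (12) give the second bound. ∎

### C. Proof of Lemma 1

Let $Q_s$ be the law of the times and labels of a cluster rooted at $(0,s)$. For each $\iota\in\Gamma$, we have $Q_{\iota s}=Q_s$ for almost every $s$. Thus $\int\mu_g(s)Q_s\,ds$, which determines the law of the data, depends only on $\Pi g$. Equal laws clearly imply $T$-closeness for all $T$.

Let $\mathcal T$ be the real span of the tree functions. By Lemma 4, it remains to prove that

$$f\in L^2(\omega),\quad\int fh\,d\omega=0\ \text{ for all }h\in\mathcal T\quad\Longrightarrow\quad\Pi f=0.\tag{14}$$

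*Step 1: An invariant algebra.* Merging roots shows that $\mathcal T$ is an algebra. It contains the cell indicators and is preserved by

$$K_eh(s)=\int|s-y|^{2e}h(y)\,\omega(dy),\qquad e\geq0.$$

Let $\mathcal A$ be the space of bounded $\sigma(\mathcal T)$-measurable functions, modulo null sets. By the monotone class theorem, each $K_e$ preserves $\mathcal A$, and $f$ is orthogonal to $\mathcal A$.

Place the origin at the barycenter of $\omega$. Then $K_11=\omega(\mathcal S)|s|^2+\text{const}$, so all bounded radial functions belong to $\mathcal A$. Since $2\langle s,y\rangle=|s|^2+|y|^2-|s-y|^2$, the integral operator with kernel $\langle s,y\rangle^j$ preserves $\mathcal A$.

Divide this kernel by $\max(|s|,\epsilon)^j\max(|y|,\epsilon)^j$ and let $\epsilon\to0$. Taking linear combinations shows that the operator $\mathsf C_n$ with kernel $\cos n(\arg s-\arg y)$ preserves $\mathcal A$.

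*Step 2: Its angular part.* Write $\vartheta=\arg s$ and $\mathcal E_n=\mathrm{span}(\cos n\vartheta,\sin n\vartheta)$. The operator $\mathsf C_n$ is self-adjoint, so it commutes with conditional expectation given $\sigma(\mathcal T)$. Its range is $\mathcal E_n$, so this conditional expectation preserves $\mathcal E_n$.

The spaces $\mathcal E_n$ are linearly independent because $\omega$ has a density. Hence the trigonometric polynomials in $\mathcal A$ form an algebra $\mathcal W$ that contains each harmonic component of each of its members.

If $\mathcal W$ contains only constants, put $\Gamma_0=O(2)$. Otherwise, let $n_0\geq1$ be its lowest frequency, and rotate coordinates so that $\cos n_0\vartheta\in\mathcal W$.

Suppose $\cos(n\vartheta+\varphi)\in\mathcal W$ with $n>n_0$. Multiplying by $\cos n_0\vartheta$ and taking a harmonic component gives $\cos((n-n_0)\vartheta+\varphi)\in\mathcal W$. Iteration and minimality show that $n_0$ divides $n$ and that $\cos(n_0\vartheta+\varphi)\in\mathcal W$. There are two cases.

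- If $\sin n_0\vartheta\in\mathcal W$, let $\Gamma_0$ be generated by rotation through $2\pi/n_0$.
- Otherwise every such $\varphi$ lies in $\pi\mathbb Z$. Let $\Gamma_0$ be generated by this rotation and the reflection $\vartheta\mapsto-\vartheta$.

In all cases, every member of $\mathcal W$ is $\Gamma_0$-invariant. Moreover, $\mathcal W$ and $|s|$ generate the $\Gamma_0$-invariant Borel sets away from the origin. So $\mathcal A$ contains all bounded $\Gamma_0$-invariant functions.

*Step 3: Identifying the group.* For bounded radial $\psi$, the function $\mathsf C_n(\psi1_{A_l})$ lies in $\mathcal W$ and is therefore $\Gamma_0$-invariant. Thus $1_{A_l}\omega$ and its image under any element of $\Gamma_0$ have the same integrals against all functions $\psi(y)e^{\mathrm in\arg y}$. These measures coincide. Since $w>0$, this shows $\Gamma_0\subseteq\Gamma$.

Consequently $fw$ is Lebesgue-orthogonal to all bounded $\Gamma$-invariant functions. Hence $w\,\Pi f=\Pi(fw)=0$, which proves (14). ∎

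We record one consequence:

$$\text{if the partition is asymmetric, then }\mathcal T\text{ contains every polynomial.}\tag{15}$$

Indeed, (14) makes $\mathcal T$ dense in $L^2(\omega)$. The range of $K_1$ is the finite-dimensional space spanned by $1$, $|s|^2$ and the two coordinates. So $K_1\mathcal T$ equals this range, and the algebra $\mathcal T$ contains both coordinates.

### D. Proof of Lemma 2

Let $k$ be a large integer. Call a function depending on $k$ *tame* if it is a linear combination of tree functions with at most $C$ edges and exponents at most $Ck$, whose coefficients have absolute sum at most $C^k$. Here $C$ must not depend on $k$.

Tameness is preserved by a bounded number of products, by $K_e$ with $1\le e\le Ck$, and by linear combinations with coefficient sum at most $C^k$. Fixed polynomials are tame by (15). We also use the standard fact that a polynomial of degree $O(k)$ in a fixed number of variables, bounded by a constant on a fixed cube, has coefficient sum at most $C^k$.

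We first construct non-collinear points $v_1,v_2,v_3\in\mathcal S$ and tame functions $h_i\geq0$ with

$$\int h_i\,d\omega=1,\qquad\int|y-v_i|\,h_i(y)\,\omega(dy)\le C/k.\tag{16}$$

*Step 1: The ends of a diameter.* There are finitely many pairs $(v,v')\in\mathcal S^2$ at distance $D$, and they consist of vertices of the convex hull. Let $\Delta(y,y')$ be the distance in $\mathbb R^4$ to this set of pairs.

For such a pair and any hull vertex $y\ne v$, the inequality $|y-v'|\le D$ gives $\langle y-v,v'-v\rangle>0$. Taking convex combinations, $\langle y-v,v'-v\rangle\geq c|y-v|$ throughout $\mathcal S$. A first-order expansion near each pair, and compactness elsewhere, give

$$|y-y'|\le De^{-c\Delta(y,y')}\quad\text{on }\mathcal S^2.$$

Fix one such pair $(v_1,v_2)$. For $i=1,2$, let $p_i(y)=\prod_v|y-v|^4$, where $v$ ranges over the hull vertices other than $v_i$. Let $h_i$ be $p_iK_k1$, normalized to have integral one.

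Integrating within distance $1/k$ of the pair shows that the normalizer is at least $cD^{2k}k^{-4}$. So $h_i$ is tame. Also $|y-v_i|^4p_i(y)\le C\Delta(y,y')^4$, and $\iint\Delta^4e^{-ck\Delta}\le Ck^{-8}$. Therefore

$$\int|y-v_i|^4h_i\,d\omega\le Ck^{-4},\qquad i=1,2,\tag{17}$$

which implies (16) for these two points.

*Step 2: A third point.* Choose $v_3$ in the interior of $\mathcal S$, off the line through $v_1,v_2$. Let $\tilde v_3$ be its mirror image in that line. For odd $N$ and $i=1,2$, put

$$\psi_i(r)=r^2\Big(\frac{\sin(N\arcsin x)}{Nx}\Big)^4,\qquad x=\frac{r^2-|v_3-v_i|^2}{D^2}.$$

This is a polynomial in $r^2$ of degree $O(N)$ with no constant term. On $[0,D]$ it lies between $0$ and $C(1+N|x|)^{-4}$. It is at least $cr^2$ when $N|x|\le1$.

Take $N$ to be about a small fixed multiple of $k$, and define the tame functions

$$G_i(y)=\int\psi_i(|y-y'|)\,h_i(y')\,\omega(dy').$$

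By (17) and Markov's inequality, $G_i(y)\geq c$ when $|y-v_3|\le1/k$. By (17) and the inequality $1+|x+x'|\le(1+|x|)(1+|x'|)$,

$$G_i(y)\le C\Big(1+k\big|\,|y-v_i|^2-|v_3-v_i|^2\big|\Big)^{-4}.$$

The two circles centered at $v_1,v_2$ through $v_3$ meet only at $v_3,\tilde v_3$, and do so transversally. Hence $G_1G_2\le C(1+k\delta)^{-4}$, where $\delta(y)=\mathrm{dist}(y,\{v_3,\tilde v_3\})$.

Let $h_3$ be $|y-\tilde v_3|^2G_1G_2$, normalized. The normalizer is at least $ck^{-2}$. The unnormalized first moment about $v_3$ is at most $C\int\delta(1+k\delta)^{-4}dy\le Ck^{-3}$. This completes (16).

*Step 3: Trilateration.* Put $f=g-g'$ and $F=fw$. Since $w$ is Lipschitz, $\mathrm{TV}(F)\le C(1+\mathrm{TV}(f))$. Let $\phi$ be the convolution of $\mathrm{sgn}\,F$ with a smooth even mollifier of radius $\epsilon$. Then $|\phi|\le1$, $\mathrm{Lip}(\phi)\le C/\epsilon$, and

$$\int F\phi\geq\|F\|_1-\epsilon\,\mathrm{TV}(F).\tag{18}$$

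Since the $v_i$ are not collinear, there is an affine map $\mathcal L$ with $s=\mathcal L(|s-v_1|^2,|s-v_2|^2,|s-v_3|^2)$. On $[-D,D]^3$, define

$$\Psi(\mathbf r)=\phi\big(\mathcal L(r_1^2,r_2^2,r_3^2)\big)\prod_{i=1}^3\min(1,|r_i|/\epsilon).$$

This function is even in each variable, vanishes when some $r_i=0$, and has Lipschitz constant at most $C/\epsilon$.

Jackson's theorem gives a polynomial of degree at most $2k$ in each variable within $C/(k\epsilon)$ of $\Psi$. Symmetrize it to be even in each variable. Then, for $i=1,2,3$ in turn, subtract its restriction to $r_i=0$. The error grows by a factor of at most $8$. The resulting polynomial $\tilde\Psi$ involves only monomials $r_1^{2e_1}r_2^{2e_2}r_3^{2e_3}$ with all $e_i\geq1$.

Take $\epsilon=C_0/k$ with $C_0$ large, and put

$$h(s)=\int\tilde\Psi(|s-y_1|,|s-y_2|,|s-y_3|)\prod_{i=1}^3h_i(y_i)\,\omega(dy_i).$$

This function is tame, with constants independent of $f$. By (16), $|h|\le2$ everywhere, and $|h-\phi|\le1/2$ outside the three discs of radius $\epsilon$ about the $v_i$. So (18) gives

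$$\tfrac12\|F\|_1\le\epsilon\,\mathrm{TV}(F)+C\epsilon^2+\Big|\int fh\,d\omega\Big|.$$

The number of edges is bounded independently of $k$. Lemma 4 therefore bounds the last term by $C^ke^{-cT}$ for timed labels and by $k^{Ck}e^{-cT}$ for counts. Choose $k=\lfloor c'T\rfloor$ or $k=\lfloor c'T/\log T\rfloor$, respectively, with $c'$ small. Since $w\geq e^{-1}$, the lemma follows for large $T$. Bounded $T$ is covered by enlarging $C$. ∎

### E. Proof of Theorem 1

The upper bound follows from (6), (7) and Lemma 2. For the lower bound it suffices to treat timed labels, since they determine the counts.

*Step 1: Analytic dependence on the root.* Let $\Omega_0$ and $O$ be the region and disc given by nondegeneracy. Choose a smooth function $\chi$, compactly supported in $O$, that equals $1$ on a smaller concentric disc $O'$. For small real $z$, the map

$$\Theta_z(y)=y+z\chi(y)\mathbf e_1$$

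is a diffeomorphism that maps every cell to itself.

Let $s\in O'$, and apply $\Theta_z^{-1}$ to a cluster rooted at $s+z\mathbf e_1$. Its times and labels are unchanged. The result is a cluster rooted at $s$, with offspring intensity

$$\kappa_z(u,y,y')=a\,e^{-\beta\sqrt{u^2+r_z^2}}\,(1+z\,\partial_1\chi(y')),$$

where

$$r_z^2=|y-y'|^2+2z(y_1-y_1')(\chi(y)-\chi(y'))+z^2(\chi(y)-\chi(y'))^2.$$

Since $\chi$ is Lipschitz, $r_z^2=|y-y'|^2(1+O(|z|))$ uniformly, also for small complex $z$. Thus $\kappa_z$ is holomorphic in a fixed disc about $0$, and $|\kappa_z/\kappa_0-1|\le C|z|$.

Put $b_z(y)=\iint\kappa_z(u,y,y')\,dy'\,du$ and

$$\mathcal D_z=\prod_{\text{edges}}\frac{\kappa_z}{\kappa_0}\prod_{\text{events }y}e^{b_0(y)-b_z(y)}.$$

For real $z$, this is the likelihood ratio of the transformed cluster to the ordinary cluster rooted at $s$. So for every measurable set $\mathcal E$ of time-label configurations,

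$$Q_{s+z\mathbf e_1}(\mathcal E)=\mathbb E_s[\mathcal D_z1_{\mathcal E}].$$

For complex $z$, we have $|\mathcal D_z|\le e^{C|z||\mathcal C|}$. By Lemma 3, for all sufficiently small $\ell>0$, the right side is holomorphic and bounded on $|z|\le2\ell$, uniformly in $s$ and $\mathcal E$. On $[-\ell,\ell]$, it is therefore within $C2^{-n}$ of its Taylor polynomial of degree $n-1$.

*Step 2: Two regions.* Place the origin at the center of $O'$. Let $\varsigma(x)=\mathrm{sgn}\sin((n+1)\arccos x)$. Then

$$\int_{-1}^1x^j\varsigma(x)\,dx=0\qquad(0\le j<n).$$

To see this, substitute $x=\cos\vartheta$. The function $\cos^j\vartheta\sin\vartheta$ has frequencies at most $n$, whereas $\mathrm{sgn}\sin((n+1)\vartheta)$ has frequencies at least $n+1$.

Split the rectangle $[-\ell,\ell]\times[0,\ell/n]$ according to the sign of $\varsigma(x/\ell)$, where $x$ is the first coordinate. Let $\Omega_\pm$ be the union of $\Omega_0$ with the corresponding part. This adds at most $8\ell$ to the perimeter. For a small fixed $\ell$, the rectangle lies in $O'$ and both regions belong to $\mathcal R$. Also $|\Omega_+\triangle\Omega_-|=2\ell^2/n$.

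Applying Step 1 along each horizontal line gives

$$\sup_{\mathcal E}\Big|\int(1_{\Omega_+}-1_{\Omega_-})(s)\,Q_s(\mathcal E)\,ds\Big|\le C2^{-n}.$$

*Step 3: Coupling.* The labelled clusters rooted in $[0,\tau+t)$ form a Poisson process. Under the two hypotheses, their intensity measures differ by at most $Ct2^{-n}$ in total variation norm. With $n=\lceil2\log_2t\rceil$, the two data sets can therefore be coupled to agree with probability at least $1-C/t$.

When they agree, the estimator returns the same set. Its two Jaccard errors then sum to at least $|\Omega_+\triangle\Omega_-|/|\mathcal S|\geq c/\log t$. ∎

### F. Proof of Theorem 2

By (6) and (7), it suffices to bound $\|g-1_\Omega\|_1$ over profiles $g$ that are $T$-close to $1_\Omega$.

Take any sequence of such profiles $g_T$ with $T\to\infty$. By (2), every weak-* limit point has the same feature means as $1_\Omega$. By Lemma 1, it equals $1_\Omega$. Since $0\le g_T\le1$,

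$$\|g_T-1_\Omega\|_1=\int_\Omega(1-g_T)+\int_{\mathcal S\setminus\Omega}g_T\longrightarrow0.$$

Now let $\Omega=\{p>0\}\cap\mathcal S$. The product $(1_\Omega-g)p$ is nonnegative. By (15) and Lemma 4,

$$\int|1_\Omega-g|\,|p|\,d\omega=\int(1_\Omega-g)\,p\,d\omega\le Ce^{-cT}.$$

Let $d=\deg p$, and rotate coordinates so that the $d$-th power of the first coordinate has a nonzero coefficient. Factoring $p$ on each horizontal line gives $|\{s\in\mathcal S:|p(s)|\le\epsilon\}|\le C\epsilon^{1/d}$. Hence

$$\|g-1_\Omega\|_1\le C\epsilon^{1/d}+Ce^{-cT}/\epsilon.$$

Taking $\epsilon=e^{-cT/2}$ completes the proof. ∎

### G. Proof of Theorem 3

*Step 1: False alarms.* Under $\mathbb P_\infty$, the process $R_n-n$ is a mean-zero martingale. Therefore

$$\mathbb E_\infty(\nu\wedge n)=\mathbb E_\infty R_{\nu\wedge n}\geq e^\gamma\,\mathbb P_\infty(\nu\le n).$$

This gives (4). If $\nu$ is almost surely finite, letting $n\to\infty$ gives the run-length bound. Otherwise $\mathbb E_\infty\nu=\infty$.

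*Step 2: The information rate.* Let $N_i$ be the number of events in $[i,i+1)$. These counts have uniformly bounded exponential moments, by the proof of Lemma 3. For an interval $I$ with integer endpoints, define

$$Z_g(I)=\int\prod_j\Big[\mu_g(s_j)+\sum_{i<j}\kappa(t_j-t_i,|s_j-s_i|)\Big]w(s_j).$$

Only events in $I$ appear. The integral is over their unrecorded coordinates, restricted to time-ordered configurations consistent with the data.

By the point-process likelihood formula, the log-likelihood of the data on $[0,n)$ under $\mathbb P_{\tau,\Omega}$ is $\log Z_g[0,n)-n\int\mu_g$ with $g=1_\Omega$, up to an error at most

$$C\Big(\tau+\sum_{i\le\tau}N_i+\sum_{i<n}N_ie^{-\beta(n-i)}\Big)=o(n)\quad\text{almost surely}.$$

The first two terms account for the base rate before $\tau$. The last accounts for the part of $b(s_j)$ that falls after time $n$. The log-likelihood under $\mathbb P_\infty$ has the same representation with $g=0$.

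Deleting the excitation across an integer $\sigma\in(0,n)$ gives

$$0\le\log Z_g[0,n)-\log Z_g[0,\sigma)-\log Z_g[\sigma,n)\le C\sum_{0\le i<\sigma\le j}N_iN_je^{-\beta(j-i)}.\tag{19}$$

The right side has bounded expectation, and $|\log Z_g[i,i+1)|\le CN_i^2$. Thus $\log Z_g$ is superadditive and integrable, with mean $O(n)$ on $[0,n)$.

The stationary post-change process is ergodic, being a factor of independent, identically distributed groups of clusters. Kingman's theorem [24] therefore gives a finite constant almost sure limit of $n^{-1}\log Z_g[0,n)$ for that process, for both $g=1_\Omega$ and $g=0$.

Couple it with $\mathbb P_{\tau,\Omega}$ by sharing the clusters rooted after $\tau$. By Lemma 3, the two processes agree after a finite random time. By (19), the limits are the same. This proves that $I(\Omega)$ exists.

*Step 3: Tail bounds.* Let $V$ indicate that $[0,1)$ contains no event. In (2), this feature has $U_V\geq1$, because a cluster rooted in $[0,1)$ meets that interval. Hence $|q_{1_\Omega}(V)-q_0(V)|\geq c|\Omega|$.

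Applying (5) with $T=1$ gives an event $\mathcal E$, determined by the data on $[0,n)$, with $\mathbb P_\infty(\mathcal E)+\mathbb P_{\tau,\Omega}(\mathcal E^c)\le Ce^{-2cn}$. Consequently,

$$\mathbb P_{\tau,\Omega}(L_n^{\tau,\Omega}\le e^{cn})\le\mathbb P_{\tau,\Omega}(\mathcal E^c)+e^{cn}\mathbb P_\infty(\mathcal E)\le Ce^{-cn}.\tag{20}$$

The constants are uniform over $|\Omega|\geq v$, for any fixed $v>0$. In particular, $I(\Omega)>0$.

Let $k=\lceil\tau\rceil$. The data arise from the immigrants through a mechanism that does not depend on $(\tau,\Omega)$. For Poisson laws $\mathsf P,\mathsf P'$ with intensities $\mu,\mu'$, we have $\mathbb E_{\mathsf P}[d\mathsf P/d\mathsf P']=\exp\int(\mu-\mu')^2/\mu'$. Data processing for the $\chi^2$ divergence yields

$$\mathbb E_{\tau,\Omega}\big[L_n^{\tau,\Omega}/L_n^{k,\Omega_i}\big]\le Ce^{Cn|\Omega\triangle\Omega_i|},\qquad\mathbb E_\infty\big[(L_n^{\tau,\Omega})^2\big]\le e^{Cn}.\tag{21}$$

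Given $\epsilon>0$, choose $i$ with $C|\Omega\triangle\Omega_i|\le\epsilon$. For $n>k$, Markov's inequality gives

$$\mathbb P_{\tau,\Omega}\big(R_n\le2^{-i}e^{-2\epsilon n}L_n^{\tau,\Omega}\big)\le Ce^{-\epsilon n}.\tag{22}$$

*Step 4: Delay.* Step 2, (22) and the Borel–Cantelli lemma give $\limsup\nu/\gamma\le1/I(\Omega)$ almost surely. Combining (20) and (22) with a small fixed $\epsilon$ gives

$$\mathbb P_{\tau,\Omega}(\nu>n)\le Ce^{-cn}\qquad(n\geq C\gamma).\tag{23}$$

So $\nu/\gamma$ is uniformly integrable, and $\mathbb E_{\tau,\Omega}\nu\le(1+o(1))\gamma/I(\Omega)$.

Conversely, let $\nu'$ satisfy (4), and put $n=\lfloor(1-2\epsilon)\gamma/I(\Omega)\rfloor$. Then

$$\mathbb P_{\tau,\Omega}(\nu'\le n)\le\mathbb P_{\tau,\Omega}\big(L_n^{\tau,\Omega}>e^{(1-\epsilon)\gamma}\big)+ne^{-\epsilon\gamma}\longrightarrow0.$$

This proves the lower bound. Applied to $\nu$, it also shows that $\mathbb P_{\tau,\Omega}(\nu>\tau)\to1$. Statement 2 follows.

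*Step 5: Localization at the alarm.* By compactness in BV, the class $\mathcal R$ is totally bounded in $L^1$. Finitely many indices $i$ therefore suffice in (22), so (23) holds uniformly on $\mathcal R$. This gives $\sup_{\mathcal R}\mathbb E_{\tau,\Omega}\nu=O(\gamma)$.

Let $t=\lceil\sqrt\gamma\rceil$ and $n_0=\lceil\tau\rceil+t$. By (4), (21) and the Cauchy–Schwarz inequality,

$$\mathbb P_{\tau,\Omega}(\nu\le n_0)\le(n_0e^{Cn_0-\gamma})^{1/2}.$$

By (6), all windows of length $t$ ending at integers in $[n_0,\gamma^2]$ are good, except with probability $C\gamma^2e^{-\gamma^{1/6}}$. Together with (23), this shows that the window used at the alarm is good with probability $1-O(1/\gamma)$. This holds for each $\Omega$ of positive area, and uniformly on $\mathcal R$.

The upper bounds now follow from (7), Lemma 2 and Appendix F, since $\rho_t=O(\rho_\gamma)$.

For the lower bound, use the coupling of Appendix E with $t=\lceil\gamma^2\rceil$. By Markov's inequality, a procedure with expected stopping time $O(\gamma)$ stops before $\tau+t$ with probability tending to one. It therefore returns the same set under $\Omega_+$ and $\Omega_-$ with probability tending to one. One of its two expected Jaccard errors is then at least $c/\log\gamma$. ∎
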